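\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}

\title{Dense ReLU Neural Networks under Temporal-Spatial Interference:\\
Random Effect plus White Noise Is Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal-spatial regression is usually analyzed by assuming that the noise is a spatial random effect plus measurement error. We show that this form is automatic in the sense of convex order. Any bounded variables attached to independent sites, however they depend on each other and on all the sites, split into a bounded random function and a remainder dominated by white noise of twice the amplitude. The constant two is optimal.

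It follows that the cost of interference is additive. Suppose that $m$ sites are sampled on each of $n$ dates, and that every site or latent shock influences at most $\Delta\ge m$ of the $N=nm$ responses, on the same date or any later one. Then least squares over dense ReLU networks attains, up to logarithms, the minimax rate $\phi_N+\Delta/N$, where $\phi_N$ is the rate for independent data. Blocking and coloring give only $\phi_{N/\Delta}$. Neither mixing nor independent units are needed. For bounded responses, the same additive law holds for the minimax risk of an arbitrary function class, without logarithms. With a weaker exponent, additivity extends to all dependency graphs.
\end{abstract}

\section{Introduction}

Environmental and epidemiological fields are often measured at $m$ random sites on each of $n$ dates. The optimal squared error for the mean of such a field is the nonparametric rate for $nm$ observations plus $1/n$. Cai and Yuan \cite{CY} proved this for independent curves. Yan and Yao \cite{YY} obtained it for deep ReLU networks and independent subjects; see also \cite{Li}. Madrid Padilla et al.\ \cite{M} studied dense networks under temporal dependence, in the model
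\begin{equation}\label{classical}
y_{ij}=f^*(x_{ij})+\gamma_i(x_{ij})+\epsilon_{ij}.
\end{equation}
The measurement error $\epsilon_{ij}$ accounts for the nonparametric term, and the random effect $\gamma_i$ for the term $1/n$.

The analysis of \eqref{classical} conditions on the random effects and uses that the sites are still independent. This step is unavailable when measurements interfere. A sensor may be disturbed by a nearby sensor, may be calibrated against it, or may inherit an error from a visit made long before. The error at one site then depends on where the other sites are. We ask whether the split into $\gamma_i$ and $\epsilon_{ij}$ is a real restriction, and what interference costs when no such split is given.

\subsection{Temporal-Spatial Model with Interference}

We observe
\[
y_{ij}=f^*(x_{ij})+\eta_{ij},\qquad 1\le i\le n,\quad 1\le j\le m,
\]
with sites $x_{ij}\in[0,1]^d$. No form is imposed on $\eta_{ij}$. The target is identified by $\E(\eta_{ij}\mid x_{ij})=0$, as in marginal regression \cite{PA}. Given the other sites, the error may be biased and may have any correlation with the other errors.

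\subsection{Summary of Results}

Put $N=nm$. We study the estimator of \cite{M},
\begin{equation}\label{ls}
\widehat f\in\arg\min_{f\in\mathfrak F}\frac1N\sum_{i=1}^n\sum_{j=1}^m\bigl(y_{ij}-f(x_{ij})\bigr)^2,
\end{equation}
where $\mathfrak F$ is a class of dense networks or any other function class.

\paragraph{A Decomposition of Arbitrary Noise}
Theorem~\ref{dec} constructs a random effect for every bounded noise on independent sites. Once it is subtracted, no convex statistic of the remainder has larger expectation than under white noise of twice the amplitude. One random effect serves for all statistics, and this allows the construction to be repeated through time.

\paragraph{The Additive Cost of Interference}
Theorem~\ref{general} bounds the risk of \eqref{ls} with no assumption on the dependence among the responses. If each source of randomness reaches at most $\Delta\ge m$ present or future responses, it gives the minimax rate $\phi_N+\Delta/N$ for dense networks, up to logarithms (Theorem~\ref{main}). Theorem~\ref{transfer} proves the corresponding law for every function class. Theorem~\ref{graph} removes the time order at the price of a weaker exponent.

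\subsection{Notation}

Let $[n]=\{1,\dots,n\}$. The sites have law $P$ on the Borel sets $\mathcal B$. The norm and inner product of $\mathcal L_2(P)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$. We write
\[
\langle\eta,g\rangle_N=\frac1N\sum_{i,j}\eta_{ij}g(x_{ij}),\qquad
\|g\|_N^2=\frac1N\sum_{i,j}g(x_{ij})^2,\qquad
R_k(g)=\frac1k\sum_{a=1}^k\xi_ag(z_a).
\]
Here $z_a\sim P$ and the uniform signs $\xi_a$ are independent of each other and of the data. Thus $R_k$ is white noise on $k$ fresh sites. The function $f$ clipped to $[-\A,\A]$ is $f_\A$.

The coefficient $\beta(\C,\C')$ is the total variation distance between the joint law and the product law on $\C\otimes\C'$. We use it through one fact:
\begin{equation}\label{tv}
\begin{minipage}{0.85\textwidth}
making $\C$ and $\C'$ independent changes the mean of a variable with values in an interval of length $\ell$ by at most $\ell\,\beta(\C,\C')$.
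\end{minipage}
\end{equation}
The letters $c,C$ denote positive universal constants. The constants in $\lesssim$ may also depend on fixed model parameters, but not on $n,m,\Delta$. As in \cite{M}, function classes are pointwise measurable and $\widehat f$ is a measurable minimizer.

\subsection{Outline}

Section~\ref{nn} recalls two facts on networks. Section~\ref{results} states the results, Section~\ref{manifold} treats manifold data, and Section~\ref{conclusion} concludes. The Supplementary Material contains the proofs.

\section{Overview of Dense Networks and Hierarchical Models}\label{nn}

Let $\F(L,r)$ be the class of fully connected ReLU networks with $L$ hidden layers of width $r$ and unrestricted weights. Fix a finite set $\mathcal P\subset[1,\infty)\times\mathbb Z^+$. The hierarchical composition class $\mathcal H(l,\mathcal P)$ of \cite{KL} is defined recursively. Level zero consists of the coordinate maps. Level $l$ consists of the functions $u(f_1,\dots,f_K)$, where $f_1,\dots,f_K$ have level $l-1$ and $u:\mathbb R^K\to\mathbb R$ is H\"older smooth of order $p$, for some $(p,K)\in\mathcal P$. We require the H\"older norms of all components to be bounded by a fixed constant. Set
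\[
\phi_N=\max_{(p,K)\in\mathcal P}N^{-2p/(2p+K)}.
\]
We use either architecture of \cite{M}, with sufficiently large constants:
\begin{equation}\label{arch}
L\asymp\log N,\quad r\asymp\sqrt{N\phi_N},\qquad\text{or}\qquad
L\asymp\sqrt{N\phi_N}\log N,\quad r\asymp1.
\end{equation}
For these networks the following facts are known.
\begin{enumerate}
\item[(N1)] Each $f^*\in\mathcal H(l,\mathcal P)$ has an approximant $\overline f\in\F(L,r)$ with $\|\overline f-f^*\|_\infty^2\lesssim\phi_N$ on $[0,1]^d$; see \cite{KL} and \cite[Supplementary Lemma~1]{M}.
\item[(N2)] The pseudo-dimension of $\F(L,r)$ is $V\lesssim L^2r^2\log(eLr)\lesssim N\phi_N\log^3N$; see \cite{BHLM}.
\end{enumerate}

\section{ReLU Dense Networks under Interference}\label{results}

\subsection{Main Result}

The assumptions concern the design, the reach of the interference, and regularity.

\begin{assumption}[Design]\label{a1}
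The data of date $i$ are $\F_i$-measurable, where $(\F_i)$ is a filtration that is trivial for $i\le0$. For each $i$, the sites $x_{i1},\dots,x_{im}$ are independent with law $P$.
\end{assumption}

We measure the predictability of the sites by
$\beta(s)=\max_i\beta\bigl(\F_{i-s},\sigma(x_{i1},\dots,x_{im})\bigr)$.
If new sites are drawn independently of the past, then $\beta(1)=0$, however persistent the noise is.

\begin{assumption}[Interference of reach $\Delta$]\label{a2}
There are countably many independent random elements, called shocks, each with a date in $[n]$. The sites are $N$ distinct shocks, and $x_{ij}\sim P$ has date $i$. Each $\eta_{ij}$ is a measurable function of a set $\mathcal S_{ij}$ of shocks with dates at most $i$, and $\E(\eta_{ij}\mid x_{ij})=0$. Each shock belongs to at most $\Delta$ of the sets $\mathcal S_{ij}$.
\end{assumption}

This implies Assumption~\ref{a1} with $\beta(1)=0$, for the filtration generated by the shocks. Apart from the dates, it is the read-$\Delta$ condition of \cite{GLSS}. The sets $\mathcal S_{ij}$ are unknown, may be large, and may overlap in any pattern. A shock may act after any delay, so the data need not be mixing. The case $\Delta=m$ includes independent dates with an arbitrary joint law within each date. The case $\Delta=\max(n,m)$ also allows each instrument $j$ to carry its entire history.

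\begin{assumption}[Regularity]\label{a3}
We have $f^*\in\mathcal H(l,\mathcal P)$ and $\E\exp(\eta_{ij}^2/\sigma^2)\le2$ for a fixed $\sigma>0$.
\end{assumption}

\begin{theorem}\label{main}
Suppose that Assumption~\ref{a3} holds. Let $\widehat f$ be \eqref{ls} over the networks \eqref{arch}, let $\A=4\sigma\sqrt{\log N}$, and let $N$ be sufficiently large.

\noindent{\bf a.} Under Assumption~\ref{a2},
\[
\E\|\widehat f_\A-f^*\|_2^2\lesssim\phi_N\log^5N+\frac{\Delta+m}{N}.
\]
{\bf b.} Suppose instead that Assumption~\ref{a1} holds, that $\E(\eta_{ij}\mid x_{ij})=0$, and that the rows $(x_{ij},y_{ij})_{j\le m}$ form an exponentially $\beta$-mixing sequence. Then
\[
\E\|\widehat f_\A-f^*\|_2^2\lesssim\phi_N\log^6N+\frac{\log N}{n}.
\]
{\bf c.} Let $m\le\Delta\le N$, let $P$ be uniform, and let $\phi_N$ be attained at a pair with $K\le d$. Then every estimator has risk $\gtrsim\phi_N+\Delta/N$ in some model satisfying Assumptions~\ref{a2} and~\ref{a3}.
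\end{theorem}

The estimator does not use $\Delta$. When $m\le N\phi_N$, interference leaves the rate for independent data unchanged up to the polynomial reach $\Delta=N\phi_N$. General bounds for dependent samples instead divide the sample size by the reach or by a chromatic number \cite{J,GLSS,ZA}, which leads to $\phi_{N/\Delta}$. That loss is unavoidable if each observation may be repeated $\Delta$ times. Part {\bf a} shows that it disappears when the sites are independent. Part {\bf b} gives the rate of \cite[Theorem~1]{M} with no independence between noise and design.

The source of these bounds is the following theorem on a single date.

\begin{theorem}[Random effect plus white noise]\label{dec}
Let $x_1,\dots,x_m$ be independent with law $P$. Let $\eta_1,\dots,\eta_m$ be any random variables in $[-M,M]$ on the same probability space. Let $\C$ be a sub-$\sigma$-field, and put $\beta=\beta(\C,\sigma(x_1,\dots,x_m))$.

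There is a jointly measurable random function $\gamma$, determined by $\C$ and $(x_j,\eta_j)_{j\le m}$, such that
\[
|\gamma|\le M,\qquad \E\|\gamma\|_2^2\le\frac1m\sum_j\E\eta_j^2,
\]
and the remainder $W(g)=m^{-1}\sum_j\eta_jg(x_j)-\langle\gamma,g\rangle_2$ satisfies
\begin{equation}\label{cx}
\E\max_t\{W(g_t)-c_t\}\le\E\max_t\{2MR_m(g_t)-c_t\}+2M\beta\max_t\|g_t\|_\infty
\end{equation}
for all finite families of bounded measurable functions $g_t$ and bounded $\C$-measurable variables $c_t$. For nonatomic $P$ and every $m$, the factor $2$ in $2MR_m$ cannot be reduced.
\end{theorem}

Take $\C$ trivial. Convex functions are increasing limits of maxima of affine functions, so \eqref{cx} says that
\[
\E\,\Phi\bigl(W(g_1),\dots,W(g_k)\bigr)\le\E\,\Phi\bigl(2MR_m(g_1),\dots,2MR_m(g_k)\bigr)
\quad\text{for every convex }\Phi.
\]
This is a finite de Finetti theorem in convex order. The total variation version \cite{DF} describes only $o(\sqrt m)$ coordinates on a general space. Likewise, Blanc and Valiant \cite{BV} reduce an adversary who sees the sample to one who does not by passing to a polynomially smaller subsample. Theorem~\ref{dec} concerns only convex statistics, but it keeps all $m$ observations.

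The closest earlier idea is the dense model theorem of additive combinatorics. It replaces a subset of a sparse pseudorandom set by a bounded function that a given family of tests cannot distinguish from it. We borrow its proof by duality from Gowers \cite{G} and Reingold et al.\ \cite{RTTV}; see \cite{CG} for random sets. We treat the nonlinearity in the dual problem by the contraction principle, which loses nothing. A second duality argument makes $\gamma$ independent of the tests.

We now apply the theorem through time. Fix $S\in[n]$ and $\A>0$, and let $\widetilde\eta_{ij}$ be $\eta_{ij}$ clipped to $[-\A/2,\A/2]$. Choose $\F_{i-S}\otimes\mathcal B$-measurable functions $b_{ij}$, bounded by $\A/2$, with
\begin{equation}\label{bias}
b_{ij}(x_{ij})=\E(\widetilde\eta_{ij}\mid x_{ij},\F_{i-S}),\qquad\text{and put}\qquad b=\frac1N\sum_{i,j}b_{ij}.
\end{equation}
Thus $b$ is the average predictable part of the noise. Let $\G=\{f_\A-f^*:f\in\mathfrak F\}\cup\{0\}$, and define
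\[
\rho_k=\E\sup_{g\in\G}\bigl\{32\A R_k(g)-\|g\|_2^2\bigr\}.
\]
This is an offset Rademacher complexity \cite{LRS} for $k$ \emph{independent} observations.

\begin{theorem}[General function classes]\label{general}
Suppose that Assumption~\ref{a1} holds, $\|f^*\|_\infty\le\A/2$ and $\E\eta_{ij}^2\le\sigma^2$. Let $\overline f\in\mathfrak F$ satisfy $\|\overline f\|_\infty\le\A$, and put $k=m\lfloor n/S\rfloor$. Then
\[
\E\|\widehat f_\A-f^*\|_2^2\le8\|\overline f-f^*\|_2^2+2\rho_k
+C\Bigl\{\frac{S\sigma^2}{n}+\E\|b\|_2^2+\A^2\beta(S)+\A^2\,\p\Bigl(\max_{i,j}|\eta_{ij}|>\frac\A2\Bigr)\Bigr\}.
\]
\end{theorem}

The dependence among the responses enters only through $\E\|b\|_2^2$, which does not involve $\mathfrak F$. For comparison, \cite[Theorem~3.1]{YY} has the same form, with $b$ absent, for independent subjects whose sites, continuous trajectories and errors are independent. Shimizu \cite{S} allows more general dependence within independent clusters, for kernel estimators. There the errors are centered given all covariates of the cluster, and the covariance of two errors does not depend on the covariates of a third member.

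\subsection{Arbitrary Classes and Classification}

The additive law is not special to networks. Fix $P$ and any class $\mathcal H$ of measurable functions into $[1/4,3/4]$ that contains the constants in this interval. Consider responses in $[0,1]$ and the risk $\E\|\widehat f-f^*\|_2^2$. Let $\mathfrak M_\Delta$ be the minimax risk over $f^*\in\mathcal H$ and all models satisfying Assumption~\ref{a2}. Let $\mathfrak M^{\rm iid}(k)$ be the minimax risk for $k$ i.i.d.\ observations.

\begin{theorem}\label{transfer}
For all such $P$ and $\mathcal H$, and all $m\le\Delta\le N$,
\[
c\Bigl\{\mathfrak M^{\rm iid}(N)+\frac\Delta N\Bigr\}\le\mathfrak M_\Delta\le
C\Bigl\{\mathfrak M^{\rm iid}(\lceil cN\rceil)+\frac\Delta N\Bigr\}.
\]
\end{theorem}

For classification, the leading term is the usual i.i.d.\ bound with its usual constant.

\begin{corollary}\label{class}
Let the labels $y_{ij}\in\{-1,1\}$ depend on the shocks as the errors do in Assumption~\ref{a2}, with $\Delta\ge m$ and no centering condition. Let $\mathrm{err}_N(g)$ be the training error of $g$. For every countable class of $\{-1,1\}$-valued classifiers,
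\[
\E\sup_g\bigl|\mathrm{err}_N(g)-\E\,\mathrm{err}_N(g)\bigr|\le\E\sup_g|R_N(g)|+\sqrt{\Delta/N}.
\]
\end{corollary}

\subsection{Joint versus Separate Mixing}

Assumption~4 of \cite{M} requires the sites, random effects and errors to be separately mixing, and each site to be independent of the random effects and the other errors. Theorem~\ref{main}{\bf b} shows that the independence is unnecessary when the mixing is joint. The next example shows that the mixing condition in \cite{M} does need a joint reading.

\begin{proposition}
Under Assumptions~1--4 of \cite{M}, with mixing required only separately, no estimator is consistent.
\end{proposition}

\begin{proof}
Let the sites be i.i.d.\ uniform, $h(x)=\sin(2\pi x^{(1)})$, $\gamma_i=0$ and $\epsilon_{ij}=\zeta h(x_{ij})$, where $\zeta$ is an independent uniform sign. Since $h(x_{ij})$ is symmetric, the errors are i.i.d. They are bounded and centered given their own sites, and each site is independent of all the other errors.

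Under both $f^*=h$ and $f^*=-h$, all responses vanish with probability $1/2$, independently of the sites. So for one of the two targets, $\|\widehat f-f^*\|_2\ge\|h\|_2$ with probability at least $1/4$.
\end{proof}

\subsection{Interference without a Time Order}

Assumption~\ref{a2} excludes the influence of future sites. Without this restriction we can still separate the complexity from the dependence, but we obtain weaker exponents. Here the observations carry a single index.

\begin{theorem}\label{graph}
Let $x_1,\dots,x_N$ be independent with law $P$, and let $|\eta_j|\le1$. Suppose that there are sets $\mathcal N_j\subset[N]$ with $j\in\mathcal N_j$, $|\mathcal N_j|\le\Delta\le N$ and
\[
\E\bigl(\eta_j\mid x_j,\ (x_a,\eta_a)_{a\notin\mathcal N_j}\bigr)=0 .
\]
Let $1\le V\le N$. Every class of functions into $[-1,1]$ with pseudo-dimension at most $V$ satisfies
\[
\E\sup_g\langle\eta,g\rangle_N\le C\bigl\{(\Delta/N)^{1/2}+(V/N)^{1/5}\bigr\}.
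\]
If $\|f^*\|_\infty\le1$, $\A=2$, and $\mathfrak F$ has pseudo-dimension at most $V$, then for each $\overline f\in\mathfrak F$ with $\|\overline f\|_\infty\le2$,
\[
\E\|\widehat f_\A-f^*\|_2^2\le C\bigl\{\|\overline f-f^*\|_2^2+\Delta/N+(V/N)^{1/4}\bigr\}.
\]
\end{theorem}

The hypothesis holds whenever $\E(\eta_j\mid x_j)=0$ and the pairs $(x_j,\eta_j)$ have a dependency graph of degree less than $\Delta$. Uniform convergence therefore needs only $V+\Delta=o(N)$, whereas coloring needs $V\Delta=o(N)$.

Choose the network size in (N1) so that the squared approximation error is of order $\Delta/N$. The risk is then $\Delta/N$ up to logarithms, provided that $N/\Delta\le N^{2p/(8p+K)}$ for all $(p,K)\in\mathcal P$. This is optimal, since $\Delta$ responses may coincide. We do not claim that the exponents $1/5$ and $1/4$ are optimal.

\section{Results for Manifold Data}\label{manifold}

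Theorems~\ref{dec} and~\ref{general} use no property of $[0,1]^d$, so they may be applied on the support of $P$.

\begin{corollary}
Let $P$ be supported on a $d^*$-dimensional Lipschitz manifold in the sense of \cite{KLR}. In Assumption~\ref{a3}, replace the hierarchical condition by a bound on the H\"older norm of order $p$. Then parts {\bf a} and {\bf b} of Theorem~\ref{main} hold with $\phi_N=N^{-2p/(2p+d^*)}$, in both the bounds and \eqref{arch}.
\end{corollary}

Indeed, \cite[Theorem~2]{KLR} gives (N1) on the manifold for this $\phi_N$, and the rest of the proof is unchanged.

\section{Conclusion}\label{conclusion}

For convex statistics, the noise structure in \eqref{classical} follows from the independence of the sites and need not be assumed. Dense networks therefore keep their rate under interference, apart from an additive term $\Delta/N$ that no estimator avoids.

Our rates are sharp for interference that runs forward in time and has reach $\Delta\ge m$. It remains open whether the term $(V/N)^{1/4}$ in Theorem~\ref{graph} can be replaced by $V/N$, up to logarithms.

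\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

We use the contraction principle with offsets \cite{LT,MZ}. If $\psi$ is $M$-Lipschitz and $v_j(t),c(t)$ are bounded families of real numbers, then
\begin{equation}\label{contr}
\E\sup_t\Bigl\{\sum_j\xi_j\psi(v_j(t))-c(t)\Bigr\}\le\E\sup_t\Bigl\{M\sum_j\xi_jv_j(t)-c(t)\Bigr\}.
\end{equation}

\section{Proof of Theorem~\ref{dec}}

Call a finite family $\tau=(g_t,c_t)$ as in the theorem a \emph{test}. Put $B_\tau=\max_t\|g_t\|_\infty$, and let $Q_\tau$ be the right side of \eqref{cx}. For a probability vector $\pi$, write $g_\pi=\sum_t\pi_tg_t$ and $c_\pi=\sum_t\pi_tc_t$.

\begin{lemma}\label{sym}
Let $\psi$ be $M$-Lipschitz with $\psi(0)=0$, and let
\[
U=\max_\pi\Bigl\{\frac1m\sum_j\psi(g_\pi(x_j))-\int\psi(g_\pi)\,dP-c_\pi\Bigr\}.
\]
Then $\E U\le Q_\tau$. In particular, if $\eta_j\equiv M=1$, then \eqref{cx} holds with $\gamma\equiv1$.
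\end{lemma}

\begin{proof}
The variable $U$ is within $MB_\tau$ of $\max_\pi\{-\int\psi(g_\pi)\,dP-c_\pi\}$, which does not involve the sites. By \eqref{tv}, we may replace the $x_j$ by the $z_j$ at a cost of $2M\beta B_\tau$.

Now condition on $(c_t)$. Introduce a second independent sample and random signs, and assign half of $c_\pi$ to each sample. This bounds the remaining expectation by
\[
\E\max_\pi\{2R_m(\psi\circ g_\pi)-c_\pi\}\le\E\max_\pi\{2MR_m(g_\pi)-c_\pi\},
\]
where we used \eqref{contr}. The last expression is linear in $\pi$, so its maximum is attained at a vertex. For the final claim take $\psi(u)=u$.
\end{proof}

Let $\C'$ be generated by $\C$ and $(x_j,\eta_j)_{j\le m}$. Let $\Gamma$ be the set of $\gamma\in\mathcal L_2(\C'\otimes\mathcal B,\p\otimes P)$ with $|\gamma|\le M$. It is convex and weakly compact. Define
\[
D_0(\gamma)=\E\|\gamma\|_2^2-\frac1m\sum_j\E\eta_j^2,\qquad
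D_\tau(\gamma)=\E\max_t\{W(g_t)-c_t\}-Q_\tau .
\]
These functionals are convex and norm continuous, hence weakly lower semicontinuous. We need one $\gamma$ that makes all of them nonpositive.

\medskip\noindent{\bf Step 1: one test.}
Fix $\tau$ and $\lambda>0$. We find $\gamma\in\Gamma$ with $D_\tau(\gamma)+\lambda D_0(\gamma)\le0$. Let
\[
\psi(u)=\max_{|v|\le M}(uv-\lambda v^2).
\]
This function is convex, $M$-Lipschitz and continuously differentiable, and $\psi(0)=0$. The maximum is attained at $v=\psi'(u)$. Let $\widehat\pi$ be a $\C'$-measurable maximizer over the simplex of
\[
H(\pi)=\frac1m\sum_j\eta_jg_\pi(x_j)-\int\psi(g_\pi)\,dP-c_\pi ,
\]
and set $\gamma=\psi'\circ g_{\widehat\pi}$. The partial derivative of $H$ in $\pi_t$ at $\widehat\pi$ is $W(g_t)-c_t$. First-order optimality therefore gives
\[
\max_t\{W(g_t)-c_t\}=W(g_{\widehat\pi})-c_{\widehat\pi}.
\]
By the definition of $\psi$,
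\[
\gamma g_{\widehat\pi}=\psi(g_{\widehat\pi})+\lambda\gamma^2,\qquad
\eta_jg_{\widehat\pi}(x_j)\le\psi(g_{\widehat\pi}(x_j))+\lambda\eta_j^2 .
\]
Hence
\[
\max_t\{W(g_t)-c_t\}+\lambda\Bigl(\|\gamma\|_2^2-\frac1m\sum_j\eta_j^2\Bigr)\le U .
\]
Take expectations and apply Lemma~\ref{sym}.

\medskip\noindent{\bf Step 2: all tests.}
Suppose that no common solution exists. By compactness there are tests $\tau_1,\dots,\tau_k$ and $\delta>0$ with
$\max(D_0,D_{\tau_1},\dots,D_{\tau_k})\ge\delta$ on $\Gamma$.

The vectors that dominate $(D_0,D_{\tau_1},\dots,D_{\tau_k})(\gamma)$ coordinatewise for some $\gamma\in\Gamma$ form a convex set disjoint from $(-\infty,\delta)^{k+1}$. Separation gives a probability vector $(w_0,\dots,w_k)$ with $w_0D_0+\sum_{a\ge1}w_aD_{\tau_a}\ge\delta$ on $\Gamma$. Since $D_0$ is bounded, we can increase $w_0$ slightly to some $\lambda>0$ and keep
\begin{equation}\label{sep}
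\lambda D_0+\sum_{a\ge1}w_aD_{\tau_a}>0\quad\text{on }\Gamma.
\end{equation}

Write $\tau_a=(g^a_t,c^a_t)$. Let $\tau$ be the test indexed by the tuples $(t_1,\dots,t_k)$, with functions $\sum_aw_ag^a_{t_a}$ and offsets $\sum_aw_ac^a_{t_a}$. Each of the two random maxima in \eqref{cx} for $\tau$ is the weighted sum of the corresponding maxima for the $\tau_a$. Also $B_\tau\le\sum_aw_aB_{\tau_a}$. Thus $D_\tau\ge\sum_aw_aD_{\tau_a}$, and \eqref{sep} contradicts Step~1. We take a version of the common solution that is bounded by $M$ everywhere.

\medskip\noindent{\bf Step 3: the constant.}
Let $\C$ be trivial and $\eta_j\equiv M=1$. Suppose that \eqref{cx} holds with $\kappa R_m$ in place of $2R_m$, where $\kappa\ge0$. The single test function $1$ forces $\gamma=1$ almost everywhere.

Partition the space into $k\ge m$ cells of mass $1/k$. Use all $\{-1,1\}$-valued functions that are constant on cells, with zero offsets. At least $k-m$ cells are empty, so the left side of \eqref{cx} is at least $2(1-m/k)$. The right side is at most $\kappa$. Let $k\to\infty$. \qed

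\section{Proof of Theorem~\ref{general}}

\subsection{The Decomposition through Time}

\begin{lemma}\label{time}
Suppose that Assumption~\ref{a1} holds. Let $\eta_{ij}$ be $\F_i$-measurable with $|\eta_{ij}|\le M$ and $\E\eta_{ij}^2\le\sigma^2$. Define $b$ by \eqref{bias} with $\A=2M$, and put $k=m\lfloor n/S\rfloor$. There is a random function $\overline\gamma$ with
\begin{equation}\label{gam}
\bigl(\E\|\overline\gamma-b\|_2^2\bigr)^{1/2}\le\sigma\sqrt{S/n}+M\sqrt{8\beta(S)},
\end{equation}
such that $\overline W(g)=\langle\eta,g\rangle_N-\langle\overline\gamma,g\rangle_2$ satisfies
\begin{equation}\label{cxt}
\E\sup_t\{\overline W(g_t)-c_t\}\le\E\sup_t\{2MR_k(g_t)-c_t\}+2MB\beta(S)
\end{equation}
for all countable families with $\|g_t\|_\infty\le B$ and bounded real $c_t$. If $\eta_{ij}\equiv M=1$, then \eqref{cxt} holds with $\overline\gamma\equiv1$.
\end{lemma}

\begin{proof}
Write $\beta=\beta(S)$. Apply Theorem~\ref{dec} to date $i$ with $\C=\F_{i-S}$, obtaining $\gamma_i$ and $W_i$. Put $\overline\gamma=n^{-1}\sum_i\gamma_i$. For the last claim, take $\gamma_i\equiv1$ by Lemma~\ref{sym}.

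\medskip\noindent{\bf Step 1: the remainder.}
By monotone convergence we may assume that the family is finite. Let $i_1<\dots<i_q$ be a residue class modulo $S$ in $[n]$, and consider
\[
\E\max_t\Bigl\{\frac1q\sum_{a=1}^qW_{i_a}(g_t)-c_t\Bigr\}.
\]
Replace $W_{i_q},W_{i_{q-1}},\dots,W_{i_1}$, in this order, by independent copies of $2MR_m$. When replacing $W_{i_a}$, condition on the copies already introduced. All the other terms are then $\F_{i_a-S}$-measurable offsets. By \eqref{cx}, the old expectation is at most the new one plus $2MB\beta/q$.

We arrive at $2MR_{qm}$ with total error $2MB\beta$. Since $qm\ge k$, the process $R_{qm}$ is an average of copies of $R_k$, and Jensen's inequality replaces it by $R_k$. Finally, $\overline W$ is a convex combination of the averages over the residue classes. This proves \eqref{cxt}.

\medskip\noindent{\bf Step 2: centering.}
We claim that every bounded $\F_{i-S}\otimes\mathcal B$-measurable $h$ satisfies
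\begin{equation}\label{center}
|\E W_i(h)|\le2M\beta\|h\|_\infty .
\end{equation}
First let $h=\sum_t\mathbf 1_{E_t}g_t$, where $(E_t)$ is a finite partition into nonempty events of $\F_{i-S}$. Apply \eqref{cx} with $c_t=5M\|h\|_\infty\mathbf 1_{E_t^c}$. On $E_t$ both maxima are attained at $t$, and $\E\{\mathbf 1_{E_t}R_m(g_t)\}=0$. Doing the same for $-h$ gives \eqref{center}.

The map $h\mapsto\E W_i(h)$ is integration against a finite signed measure on $\F_{i-S}\otimes\mathcal B$. The functions just considered determine its total variation, so the claim follows.

\medskip\noindent{\bf Step 3: the random effect.}
Let $e_i$ be the conditional expectation of $\gamma_i$ given $\F_{i-S}\otimes\mathcal B$ under $\p\otimes P$, chosen with $|e_i|\le M$. Within a residue class the functions $\gamma_i-e_i$ are orthogonal in $\mathcal L_2(\p\otimes P)$, and each has squared norm at most $\sigma^2$. Hence
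\[
\E\Bigl\|\frac1n\sum_i(\gamma_i-e_i)\Bigr\|_2^2\le\frac{S\sigma^2}n .
\]
Put $b_i=m^{-1}\sum_jb_{ij}$ and $h=e_i-b_i$, so that $|h|\le2M$. By \eqref{center}, \eqref{bias} and \eqref{tv}, in turn,
\begin{align*}
\E\langle e_i,h\rangle_2=\E\langle\gamma_i,h\rangle_2
&\le\frac1m\sum_j\E\,\eta_{ij}h(x_{ij})+4M^2\beta\\
&=\frac1m\sum_j\E\,b_{ij}(x_{ij})h(x_{ij})+4M^2\beta
\le\E\langle b_i,h\rangle_2+8M^2\beta .
\end{align*}
Thus $\E\|e_i-b_i\|_2^2\le8M^2\beta$, and the triangle inequality gives \eqref{gam}.
\end{proof}

\subsection{The Risk Bound}

Apply Lemma~\ref{time} to $\widetilde\eta$ with $M=\A/2$. Let $\overline g=\overline f-f^*$, and let $\mathcal E$ be the event that $|\eta_{ij}|\le\A/2$ for all $i,j$. Put $\widehat g=\widehat f_\A-f^*$ on $\mathcal E$ and $\widehat g=\overline g$ otherwise. The risk is at most $\E\|\widehat g\|_2^2+4\A^2\p(\mathcal E^c)$.

On $\mathcal E$ we have $|y_{ij}|\le\A$, so clipping $\widehat f$ does not increase the criterion \eqref{ls}. Therefore, both on and off $\mathcal E$,
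\begin{equation}\label{basic}
\|\widehat g\|_N^2\le\|\overline g\|_N^2+2\langle\widetilde\eta,\widehat g-\overline g\rangle_N .
\end{equation}
Insert the decomposition and use
$2\langle\overline\gamma,\widehat g-\overline g\rangle_2\le\frac14\|\widehat g\|_2^2+\|\overline g\|_2^2+5\|\overline\gamma\|_2^2$.
This gives
\begin{align*}
\tfrac14\|\widehat g\|_2^2\le{}&\|\overline g\|_N^2+\|\overline g\|_2^2+5\|\overline\gamma\|_2^2-2\overline W(\overline g)\\
&+\sup_{g\in\G}\bigl\{2\overline W(g)-\tfrac14\|g\|_2^2\bigr\}
+\sup_{g\in\G}\bigl\{\|g\|_2^2-\|g\|_N^2-\tfrac14\|g\|_2^2\bigr\}.
\end{align*}
By pointwise measurability, the suprema may be taken over a countable subclass.

We have $\E\|\overline g\|_N^2=\|\overline g\|_2^2$, and \eqref{cxt} gives $\E\{-2\overline W(\overline g)\}\le C\A^2\beta(S)$. For the first supremum, apply \eqref{cxt} to the functions $2g$. For the second, apply its version for constant noise to the functions $-g^2$, and note that $u\mapsto-u^2$ is $4\A$-Lipschitz on $[-2\A,2\A]$. By \eqref{contr}, each supremum has mean at most
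\[
\E\sup_{g\in\G}\bigl\{8\A R_k(g)-\tfrac14\|g\|_2^2\bigr\}+C\A^2\beta(S)=\tfrac14\rho_k+C\A^2\beta(S).
\]
Bounding $\E\|\overline\gamma\|_2^2$ by \eqref{gam} completes the proof. \qed

\section{Proofs of Theorem~\ref{main} and Corollary~\ref{class}}

\subsection{Preliminary Results}

The first lemma collects standard estimates for independent data; compare \cite{LRS}. The second is a form of the variance drop inequality \cite{MB}.

\begin{lemma}\label{cplx}
{\bf a.} If $\G$ is finite, then $\rho_k\le C\A^2k^{-1}\log\sum_{g\in\G}\exp\{-k\|g\|_2^2/(C\A^2)\}$.

\noindent{\bf b.} If $\mathfrak F$ has pseudo-dimension at most $V$, with $V\ge1$, then $\rho_k\le C\A^2V\log(ek)/k$.
\end{lemma}

\begin{proof}
Put $\alpha=32\A$. For {\bf a}, let $\lambda=1/(2\alpha^2)$. Since $|g|\le2\A$ and $\cosh u\le1+u^2$ on $[-1,1]$, we have $\E\exp\{\lambda k\alpha R_k(g)\}\le\exp(\lambda k\|g\|_2^2/2)$. Jensen's inequality gives $\exp(\lambda k\rho_k)\le\sum_g\exp(-\lambda k\|g\|_2^2/2)$.

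For {\bf b}, let $P_k$ be the empirical law of $z_1,\dots,z_k$, and put
\[
T=\E\sup_g\bigl\{\alpha R_k(g)-\tfrac12P_kg^2\bigr\}.
\]
Then $\rho_k\le T+\E\sup_g(\frac12P_k-P)g^2$. Write $\frac12P_k-P=\frac34(P_k-P)-\frac14(P_k+P)$. Symmetrization bounds the second term by $\E\sup_g\{\frac32R_k(g^2)-\frac12P_kg^2\}$, which is at most $T$ by \eqref{contr}.

To bound $T$, condition on the $z_a$ and round the values $f_\A(z_a)$ down to multiples of $\A/k$. This changes the supremum by at most $C\A^2/k$. By Sauer's lemma at most $(3k^2+1)^V$ vectors result, besides the one for $g=0$. For each of them,
$\E_\xi\exp[k\alpha^{-2}\{\alpha R_k(g)-\frac12P_kg^2\}]\le1$.
Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{drop}
Suppose that Assumption~\ref{a2} holds, possibly without its centering condition, and that $\E\eta_{ij}^2\le\sigma^2$. For $S=1$, we have $\E\|b-\E b\|_2^2\le\sigma^2\Delta/N$.
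\end{lemma}

\begin{proof}
We obtain $b_{ij}(x)$ by setting $x_{ij}=x$ in $\widetilde\eta_{ij}$ and integrating out the other shocks of date $i$. So $b_{ij}(x)$ is a function of shocks in $\mathcal S_{ij}$, and $\E\|b_{ij}\|_2^2\le\sigma^2$.

Fix $x$ and reveal the shocks one at a time. By independence, at most $\Delta$ of the Doob martingales of the $b_{ij}(x)$ move at each step. Cauchy--Schwarz and orthogonality of the increments give
$\mathrm{Var}\sum_{i,j}b_{ij}(x)\le\Delta\sum_{i,j}\mathrm{Var}\,b_{ij}(x)$.
Integrate over $x$ and divide by $N^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Let $M=\A/2$. Assumption~\ref{a3} gives $\E\eta_{ij}^2\le\sigma^2$ and $\p(|\eta_{ij}|>t)\le2e^{-t^2/\sigma^2}$. Hence
\[
\p(\mathcal E^c)\le2N^{-3},\qquad \E(\eta_{ij}-\widetilde\eta_{ij})^2\le2\sigma^2N^{-4}.
\]
As $\eta_{ij}$ is centered given its site, $\mu_{ij}(x)=\E(\widetilde\eta_{ij}\mid x_{ij}=x)$ satisfies $\|\mu_{ij}\|_2\le2\sigma N^{-2}$. For large $N$, Theorem~\ref{general} applies with the approximant from (N1). Since $k\ge N/(2S)$, (N2) and Lemma~\ref{cplx}{\bf b} give $\rho_k\lesssim S\phi_N\log^5N$.

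\medskip\noindent{\bf Part a.}
Take $S=1$, so that $\beta(S)=0$. Here $\E b_{ij}=\mu_{ij}$, and Lemma~\ref{drop} gives $\E\|b\|_2^2\lesssim\Delta/N$. Finally, $1/n=m/N$.

\medskip\noindent{\bf Part b.}
Let $(\F_i)$ be generated by the data, and let $\overline\beta$ denote the mixing coefficients of the rows, so that $\beta\le\overline\beta$. Choose $S\in[n]$ with $S\lesssim\log N$ and $\overline\beta(S)\le N^{-2}$. This is possible because $\overline\beta(n)=0$. Two applications of \eqref{tv} give
\begin{align*}
\E\|b_{ij}\|_2^2&\le\E\,b_{ij}(x_{ij})^2+M^2\overline\beta(S)
=\E\,\widetilde\eta_{ij}b_{ij}(x_{ij})+M^2\overline\beta(S)\\
&\le\E\langle\mu_{ij},b_{ij}\rangle_2+3M^2\overline\beta(S)\lesssim N^{-1}.
\end{align*}
Thus $\E\|b\|_2^2\lesssim N^{-1}$, and the bound follows.

\medskip\noindent{\bf Part c.}
Take each outer component to be a small smooth function of its first argument that is linear and nonconstant near zero. This shows that $\mathcal H(l,\mathcal P)$ contains a H\"older ball of order $p$ in $K$ coordinates. Stone's lower bound \cite{St} for independent $\mathcal N(0,\sigma^2/4)$ errors gives the term $\phi_N$.

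For the other term, split the observations into $G=\lceil N/\Delta\rceil$ groups of size at most $\Delta$. Let the errors in each group equal one $\mathcal N(0,\sigma^2/4)$ shock of date $1$, and let $f^*$ be a small constant. Estimating a normal mean in a fixed interval from $G$ observations has minimax risk $\gtrsim1/G\ge\Delta/(2N)$. \qed

\subsection{Proof of Corollary~\ref{class}}

Apply Lemma~\ref{time} to the labels with $M=\sigma=S=1$. We have $\mathrm{err}_N(g)=(1-\langle y,g\rangle_N)/2$ and
\[
\langle y,g\rangle_N-\E\langle y,g\rangle_N=\overline W(g)+\langle\overline\gamma-\E b,g\rangle_2 .
\]
Inequality \eqref{cxt} for the functions $\pm g$ gives $\E\sup_g|\overline W(g)|\le2\E\sup_g|R_N(g)|$. By \eqref{gam} and Lemma~\ref{drop},
$\E\|\overline\gamma-\E b\|_2\le n^{-1/2}+\sqrt{\Delta/N}\le2\sqrt{\Delta/N}$. \qed

\section{Proof of Theorem~\ref{transfer}}

Independent observations form a submodel, so $\mathfrak M_\Delta\ge\mathfrak M^{\rm iid}(N)$. Next, let $f^*$ be constant, and let the responses in each of $\lceil N/\Delta\rceil$ groups equal a single Bernoulli variable. This gives $\mathfrak M_\Delta\ge c\Delta/N$.

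For the upper bound we use the local entropy method of Le Cam \cite{LC}. Let $k=\lceil cN\rceil$ and $\mu=\mathfrak M^{\rm iid}(k)+1/N$. Let $\mathfrak F\subset\mathcal H$ be a maximal set with pairwise distances greater than $\sqrt{8\mu}$. Each $f^*\in\mathcal H$ then has an approximant $\overline f\in\mathfrak F$ with $\|\overline f-f^*\|_2^2\le8\mu$.

Let $T\subset\mathfrak F$ be a finite set within distance $\sqrt u$ of $f^*$, and consider $k$ independent observations with Bernoulli responses. Some estimator has risk at most $\mu$. By Markov's inequality, its nearest point in $T$ identifies each member of $T$ with probability at least $1/2$. The Kullback--Leibler divergence from the law of any member to that of $f^*$ is at most $6ku$. Fano's inequality gives $|T|\le4e^{12ku}$.

Squared distances in $\mathcal H$ are at most $1/4$. So $\mathfrak F$ is finite, and
\[
\nu(u):=\#\{f\in\mathfrak F:\|f-f^*\|_2^2\le u\}\le4e^3e^{12cNu}\qquad\text{for all }u\ge0.
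\]
Take $\A=2$, and let $\theta=N/(C\A^2)$ with $C$ from Lemma~\ref{cplx}{\bf a}. Choose $c$ so that $12cN\le\theta/2$. Then
\[
\sum_{f\in\mathfrak F}e^{-\theta\|f-f^*\|_2^2}=\int_0^\infty\theta e^{-\theta u}\nu(u)\,du\le8e^3,
\]
and hence $\rho_N\le C/N$. No error is clipped, so $\E b=0$. Theorem~\ref{general} with $S=1$ and Lemma~\ref{drop} bound the risk of least squares over $\mathfrak F$ by $C(\mu+1/n+\Delta/N)$. This suffices because $1/n\le\Delta/N$. \qed

\section{Proof of Theorem~\ref{graph}}

We use the stability of regularized fits, as in \cite{BE}. The fit is computed on a subsample, which limits what it can learn from the errors about the other sites.

Let $\G$ be a class of functions into $[-1,1]$ with pseudo-dimension at most $V$. By the entropy integral bound \cite[Chapters~2.2 and~2.6]{VW}, its absolute Rademacher average on any $k$ points is at most $C\sqrt{V/k}$. We prove that, for $t>0$, $u\ge\Delta/N$ and $k\in[N]$,
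\begin{equation}\label{off}
\E\sup_{g\in\G}\{\langle\eta,g\rangle_N-t\|g\|_2^2\}\le
C\Bigl\{\frac ut+\frac1{\sqrt t}\Bigl(\frac{uV}k\Bigr)^{1/4}+\sqrt{\frac Vk}+\frac kN\Bigr\}.
\end{equation}
We may assume that $\G$ is finite, with convex hull $\mathcal K$. We may also assume that $\eta_j\in\{-1,1\}$. Indeed, independent unbiased rounding preserves the hypothesis and, by Jensen's inequality, can only increase the left side.

\medskip\noindent{\bf Step 1: the fits.}
Let $T\subset[N]$ be a uniform subset of size $k$, independent of the data. Put
\[
\Lambda(g)=\frac1k\sum_{a\in T}\eta_ag(x_a),\qquad
\Lambda_j(g)=\frac1k\sum_{a\in T\setminus\mathcal N_j}\eta_ag(x_a).
\]
Let $G$ and $G_j$ maximize $\Lambda(g)-t\|g\|_2^2$ and $\Lambda_j(g)-t\|g\|_2^2$ over $\mathcal K$. Choose each measurably from the data appearing in its criterion, and put $\delta_j=G-G_j$.

The hypothesis gives $\E\,\eta_jG_j(x_j)=0$. Hoeffding's comparison with sampling with replacement \cite[Theorem~4]{H}, followed by symmetrization, gives
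$\E\sup_{g\in\mathcal K}|\Lambda(g)-\langle\eta,g\rangle_N|\le C\sqrt{V/k}$.
Hence the left side of \eqref{off} is at most
\[
\E\langle\eta,G\rangle_N+C\sqrt{V/k}\le\frac1N\sum_j\E|\delta_j(x_j)|+C\sqrt{V/k}.
\]

\noindent{\bf Step 2: stability.}
Let $k_j=|T\cap\mathcal N_j|$, so that $\E k_j\le uk$. Adding the first-order conditions for $G$ and $G_j$ gives
\[
2t\|\delta_j\|_2^2\le(\Lambda-\Lambda_j)(\delta_j)\le\frac1k\sum_{a\in T\cap\mathcal N_j}|\delta_j(x_a)|\le\frac{k_j\|\delta_j\|_2+Z_j}k ,
\]
where
\[
Z_j=\sup_{g,g'\in\mathcal K}\sum_{a\in T\cap\mathcal N_j}\Bigl\{|g-g'|(x_a)-\int|g-g'|\,dP\Bigr\}\ge0.
\]
Symmetrization and \eqref{contr} give $\E(Z_j\mid T)\le C\sqrt{Vk_j}$. Solving the quadratic inequality and using Jensen's inequality, we get
\[
\E\|\delta_j\|_2\le\frac u{2t}+\frac C{\sqrt t}\Bigl(\frac{uV}k\Bigr)^{1/4}.
\]

\noindent{\bf Step 3: evaluation at the sites.}
Condition on $T$ and $(x_a)_{a\in T}$. The family $(\delta_j)_j$ then has at most $2^k$ possible values, one for each choice of $(\eta_a)_{a\in T}$. The sites outside $T$ are still independent with law $P$. Since $|\delta_j|\le2$ and $e^v\le1+2v$ on $[0,1]$, each fixed value of the family satisfies
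\[
\E\exp\Bigl[\frac12\sum_{j\notin T}\bigl\{|\delta_j(x_j)|-2\|\delta_j\|_2\bigr\}\Bigr]\le1 .
\]
Sum over the $2^k$ values and apply Jensen's inequality. The indices in $T$ contribute at most $2k$, so
\[
\sum_j\E|\delta_j(x_j)|\le2\sum_j\E\|\delta_j\|_2+2k\log2+2k .
\]
This proves \eqref{off}.

\medskip\noindent{\bf Step 4: choice of parameters.}
For the first claim, take $u=\Delta/N$, $t=\sqrt u$ and $k=\lceil N^{4/5}V^{1/5}\rceil$, and use $\|g\|_2\le1$.

For the second, \eqref{basic} holds with $\widetilde\eta=\eta$. With suprema over $g=f_\A-f^*$, $f\in\mathfrak F$, it gives
\[
\tfrac12\E\|\widehat f_\A-f^*\|_2^2\le\|\overline f-f^*\|_2^2
+\E\sup_g\bigl\{2\langle\eta,g\rangle_N-\tfrac12\|g\|_2^2\bigr\}
+\E\sup_g\bigl\{\|g\|_2^2-\|g\|_N^2\bigr\}.
\]
The last term is at most $C\sqrt{V/N}$ by symmetrization and \eqref{contr}. For the middle term, apply \eqref{off} to the functions $g/3$ with $t=3/4$, $u=\max\{\Delta/N,(V/N)^{1/4}\}$ and $k=\lceil uN\rceil$. Every term on the right of \eqref{off} is then at most $Cu$. \qed

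\begin{thebibliography}{99}\small
\bibitem{BHLM} P.~Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{BV} G.~Blanc and G.~Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 2002.
\bibitem{CY} T.~Cai and M.~Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2011.
\bibitem{CG} D.~Conlon and W.~T.~Gowers. Combinatorial theorems in sparse random sets. \emph{Ann. of Math.} 184, 2016.
\bibitem{DF} P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.} 8, 1980.
\bibitem{GLSS} D.~Gavinsky, S.~Lovett, M.~Saks and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47, 2015.
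\bibitem{G} W.~T.~Gowers. Decompositions, approximate structure, transference, and the Hahn--Banach theorem. \emph{Bull. Lond. Math. Soc.} 42, 2010.
\bibitem{H} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{J} S.~Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 2004.
\bibitem{KL} M.~Kohler and S.~Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49, 2021.
\bibitem{KLR} M.~Kohler, S.~Langer and U.~Reif. Estimation of a regression function on a manifold by fully connected deep neural networks. \emph{J. Statist. Plann. Inference} 222, 2023.
\bibitem{LC} L.~Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 1973.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
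\bibitem{Li} K.~Li. Generalized deep regression for repeated measurements. arXiv:2609.25605.
\bibitem{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{MB} M.~Madiman and A.~Barron. Generalized entropy power inequalities and monotonicity properties of information. \emph{IEEE Trans. Inform. Theory} 53, 2007.
\bibitem{M} C.~M.~Madrid Padilla, Z.~Zhang, X.~Luo, D.~Wang and O.~H.~Madrid Padilla. Dense ReLU neural networks for temporal-spatial modeling. arXiv:2411.09961.
\bibitem{MZ} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} 4, 2003.
\bibitem{PA} M.~Pepe and G.~Anderson. A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. \emph{Comm. Statist. Simulation Comput.} 23, 1994.
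\bibitem{RTTV} O.~Reingold, L.~Trevisan, M.~Tulsiani and S.~Vadhan. Dense subsets of pseudorandom sets. \emph{FOCS}, 2008.
\bibitem{S} Y.~Shimizu. Nonparametric regression under cluster sampling. arXiv:2403.04766.
\bibitem{St} C.~J.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{VW} A.~van der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{YY} S.~Yan and F.~Yao. Nonparametric regression for repeated measurements with deep neural networks. arXiv:2302.13908.
\bibitem{ZA} R.-R.~Zhang and M.-R.~Amini. Generalization bounds for learning under graph-dependence: a survey. arXiv:2203.13534.
\end{thebibliography}

\end{document}
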